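# A REFLECTION PROOF OF CONVERGENCE FOR THE POLYTOPE SLIDING AND DEFORMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the overall convergence theorem of Sherali, Choi and Sen (1997) for their exterior-point linear programming algorithm, under their specification of the closest point routine. The proof reflects a limit point in a nearby iterate and evaluates the algorithm's separating inequality at the reflected point. It uses neither dual feasibility nor complementary slackness, and it remains valid for arbitrary deformation multipliers. For closest point accuracy $0<\mu\leqslant1$, the argument also bounds the number of outer iterations by $1+(c_{\max}-c_{\min})/(\mu\sqrt\varepsilon)$ when the tolerance $\varepsilon$ is positive. When the tolerances are zero and there are infinitely many outer iterations, it shows that the lower bounds converge linearly, with asymptotic ratio at most $1-\mu$.

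**Key words:** linear programming, exterior point method, separating hyperplane, convergence.

## 1. Introduction.

The subject of this note is the linear program in the form of Karmarkar (1984),

$$\textbf{LP}:\quad\text{Minimize }\{C\lambda:\ G\lambda=0,\ \lambda\in\Lambda\},\qquad \Lambda=\Big\{\lambda\geqslant0:\ \sum_{j=0}^{n+1}\lambda_j=1\Big\}.$$

Here $C=(c_0,\dots,c_{n+1})$, and $G=[g_0,\dots,g_{n+1}]$ has $m+1$ rows. We make no assumption on rank, degeneracy or feasibility. Let $F$ be the feasible set, and let $c_{\min}$ and $c_{\max}$ be the smallest and largest of the $c_j$.

At iteration $k$, the algorithm of Sherali, Choi and Sen (1997) holds a number $z^k$ and a multiplier vector $\pi^k$. These define

$$\nu_j^k=\begin{bmatrix}c_j-(\pi^k)^tg_j-z^k\\ g_j\end{bmatrix},\qquad V^k=[\nu_0^k,\dots,\nu_{n+1}^k],\qquad X^k=\{V^k\lambda:\ \lambda\in\Lambda\}.$$

Raising $z^k$ slides the polytope $X^k$ along the first axis, and changing $\pi^k$ deforms it. The algorithm seeks the first position in which the polytope contains the origin. The deformation does not move the images of feasible points:

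$$V^ky=(Cy-z^k,\,0,\dots,0)^t\qquad\text{for all }y\in F.\tag{1.1}$$

The main result of that paper, its Theorem 2, says that the algorithm either detects infeasibility or produces weights whose limit points solve LP. The difficulty is that no bound on $\pi^k$ is at hand, so one cannot simply pass to the limit in the first component of $V^k\lambda^k$, where $\lambda^k$ denotes the current weights. The original proof, which is the only earlier one known to us, first shows that every $(\pi^k,z^k)$ is dual feasible. It then shows that the reduced costs tend to zero on the support of a limit point $\bar\lambda$, and finally recombines them to identify $C\bar\lambda$ with $\lim z^k$.

We replace these three stages by one observation. When $\lambda^k$ is close to $\bar\lambda$, the reflected point $2\lambda^k-\bar\lambda$ still lies in $\Lambda$, so the separating inequality of iteration $k$ applies to it. That inequality bounds $C\bar\lambda-z^k$ by a fixed multiple of the current step, and the steps tend to zero. The multipliers do not appear in this calculation.

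The other ingredients have precedents. The step estimate (3.1) below is essentially inequality (5.3) of Sherali *et al.* (1997). Lower bounds obtained from separating hyperplanes are also the basis of the LP-Newton method (Fujishige *et al.*, 2009; Kitahara *et al.*, 2013), where the objective row is not deformed. In that setting, Okuno and Tanaka (2019, Lemma 3) bound the residual by the step, as we do. The possibility of prolonging short segments from a point of a polytope is classical, and underlies the semicontinuity theorem of Gale, Klee and Rockafellar (1968). Arguments that allow unbounded multipliers by means of sign conditions and approximate complementarity, in the spirit of the original proof, appear in Haeser *et al.* (2019, Lemma 1). None of these results is invoked below.

Section 2 describes the two subroutines. Section 3 states the algorithm and proves the theorem. Section 4 obtains an iteration bound and a rate of convergence from the same argument.

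## 2. Closest points and hyperplane rotation.

Fix $0<\mu\leqslant1$ and tolerances $\varepsilon,\delta\geqslant0$. We write $x^k$ and $\lambda^k$ for the output of iteration $k$; Sherali *et al.* (1997) call these $\bar x^{k+1}$ and $\lambda^{k+1}$. As in their theorem, the first subroutine may be any procedure that meets the following specification. Its starting point plays no role in the analysis.

**Closest Point Routine (CPR)**

The routine generates points $p^1,p^2,\dots$ of $X^k$, each with its weights in $\Lambda$. If $\varepsilon=0$, it may run forever, with $p^s\to0$. Otherwise it returns a point $x^k=V^k\lambda^k$, with $\lambda^k\in\Lambda$, such that either $\|x^k\|^2\leqslant\varepsilon$ or

$$(x^k)^tw^k\equiv\min_j\,(x^k)^t\nu_j^k\ \geqslant\ \mu\|x^k\|^2>0.\tag{2.1}$$

Here $w^k$ denotes a column $\nu_j^k$ attaining the minimum.

The second subroutine tilts this separating hyperplane about $w^k$. The admissible normals form the set

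$$B^k=\{\beta:\ \beta_1=x_1^k,\ \ \beta^t\nu_j^k\geqslant\beta^tw^k\ \text{ for all }j\},$$

which contains $x^k$.

**Hyperplane Rotation Algorithm (HRA)**

Start from $\beta=x^k$. For each $i=2,\dots,m+2$ with $w_i^k\neq0$, move $\beta_i$ in the direction of the sign of $w_i^k$, as far as $B^k$ allows.

No move decreases $\beta^tw^k$. If some move is unlimited, then $\beta^tw^k$ is unbounded above on $B^k$. Otherwise HRA ends at a vector $\beta^k$ satisfying

$$\beta^k\in B^k,\qquad(\beta^k)^tw^k\geqslant(x^k)^tw^k.\tag{2.2}$$

## 3. The algorithm and its convergence.

**Algorithm PSDA**

**Initialization.** Set $k=1$, $z^1=c_{\min}$ and $\pi^1=0$.

**Step 1 (Closest point).** Call CPR. If $\|x^k\|^2\leqslant\varepsilon$, go to Step 4(a). Otherwise, if $x_1^k\leqslant0$, go to Step 4(b).

**Step 2 (Rotation).** Call HRA. If a move is unlimited, go to Step 4(b). Otherwise set $\Delta^k=(\beta^k)^tw^k/x_1^k$. If $\Delta^k<\delta$, go to Step 4(a).

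**Step 3 (Sliding and deformation).** Set $z^{k+1}=z^k+\Delta^k$. If $z^{k+1}>c_{\max}$, go to Step 4(b). Otherwise set $\pi^{k+1}=\pi^k-(\beta_2^k,\dots,\beta_{m+2}^k)^t/\beta_1^k$, increase $k$ by one, and go to Step 1.

**Step 4(a).** Stop with the weights $\lambda^k$.

**Step 4(b).** Stop and declare LP infeasible.

Section 5 of Sherali *et al.* (1997) prints the two tests of Step 1 in the opposite order, which would declare infeasibility when $x^k=0$. We use the order required by case (i) of their theorem, which is also the order in their Section 2.

**Theorem 1 (Convergence of PSDA).** *Let $0<\mu\leqslant1$ and $\varepsilon=\delta=0$. Exactly one of the following occurs.*

(i) *At some iteration $k$, CPR either returns $x^k=0$ or generates an infinite sequence $p^s\to0$. In the first event $\lambda^k$ solves LP. In the second, every limit point of the weights of the $p^s$ solves LP.*

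(ii) *The algorithm stops at Step 4(b), and LP is infeasible.*

(iii) *There are infinitely many iterations, $x^k\to0$, and every limit point of $\{\lambda^k\}$ solves LP.*

*The same is true if the vectors $\pi^k$ are chosen arbitrarily.*

*Proof.* Whenever $\Delta^k$ is computed, we have $0<x_1^k\leqslant\|x^k\|$. Hence (2.1) and (2.2) give

$$\Delta^k\geqslant\mu h_k\geqslant\mu\|x^k\|>0,\qquad\text{where }h_k=\|x^k\|^2/x_1^k.\tag{3.1}$$

Step 4(a) is reached only when $x^k=0$. So a run ends inside CPR or with $x^k=0$, stops at Step 4(b), or has infinitely many iterations. It remains to prove the assertions made in each case.

*Lower bounds and case* (ii). Let $y\in F$. We show by induction that $z^k\leqslant Cy$ throughout, and that Step 4(b) is never reached. Clearly $z^1\leqslant Cy$. Suppose that $z^k\leqslant Cy$ and that CPR returns $x^k\neq0$. Since $V^ky$ is a convex combination of the $\nu_j^k$, (1.1) gives

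$$\beta^tw^k\leqslant\beta^tV^ky=x_1^k\,(Cy-z^k)\qquad\text{for all }\beta\in B^k.$$

For $\beta=x^k$ the left side is positive, so $x_1^k>0$. The right side does not depend on $\beta$, so no move of HRA is unlimited. For $\beta=\beta^k$ we obtain $z^{k+1}\leqslant Cy\leqslant c_{\max}$. This completes the induction and proves (ii).

*Case* (i). The matrix $V^k$ is fixed, so the final weights, or any limit point of the weights, form a vector $\bar\lambda\in\Lambda$ with $V^k\bar\lambda=0$. Thus $\bar\lambda\in F$, and (1.1) shows that $C\bar\lambda$ equals the lower bound $z^k$.

*Case* (iii). The test in Step 3 gives $\sum_k\Delta^k\leqslant c_{\max}-c_{\min}$. By (3.1), $h_k\to0$ and $x^k\to0$. Let $\lambda^k\to\bar\lambda$ along a subsequence $K$. Since $G\lambda^k$ is a subvector of $x^k$, we have $\bar\lambda\in F$.

For large $k\in K$, the reflected point $2\lambda^k-\bar\lambda$ lies in $\Lambda$. Indeed, its components sum to one, and the $j$th component is nonnegative if $\bar\lambda_j=0$ and tends to $\bar\lambda_j>0$ otherwise. Therefore (2.1) and (1.1) give

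$$0<(x^k)^tV^k(2\lambda^k-\bar\lambda)=2\|x^k\|^2-x_1^k\,(C\bar\lambda-z^k).\tag{3.2}$$

Dividing by $x_1^k$, we get $C\bar\lambda<z^k+2h_k\leqslant Cy+2h_k$ for every $y\in F$. Since $h_k\to0$, the point $\bar\lambda$ solves LP.

The rule for choosing $\pi^k$ was never used, which proves the last assertion. ∎

REMARK 1. Optimality of $\bar\lambda$ does not follow merely from $V^k\lambda^k\to0$ and the validity of the lower bounds. Take $C=(0,1,0)$, $G=(0,0,1)$, $z^k=0$, $\pi^k=k-1$ and $\lambda^k=(0,1-1/k,1/k)^t$. Then $V^k\lambda^k=(0,1/k)^t\to0$, but the limit of the weights has cost one, while the optimal value is zero. The original proof excludes such sequences by dual feasibility. Inequality (3.2) excludes them using only the separation supplied by CPR.

REMARK 2. The proof also covers Theorem 1(b) of Sherali *et al.* (1997), which is proved separately there. That result concerns the version with $\pi^k=0$ and $\beta^k=x^k$, and this choice satisfies (2.2). That version omits the test $z^{k+1}>c_{\max}$. However, when $\pi^{k+1}=0$ this inequality makes the first component of every point of $X^{k+1}$ negative, so the same declaration of infeasibility follows one iteration later.

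## 4. Iteration bound and rate of convergence.

Both results of this section hold for any $0<\mu\leqslant1$ and any choice of the $\pi^k$. They count outer iterations and do not measure the work inside CPR.

COROLLARY 1. If $\varepsilon>0$ and $\delta\geqslant0$, then PSDA stops after at most $1+(c_{\max}-c_{\min})/(\mu\sqrt\varepsilon)$ iterations.

*Proof.* Every call of CPR is finite, and (3.1) holds for any tolerances. Each iteration that returns to Step 1 therefore has $\Delta^k>\mu\sqrt\varepsilon$. These steps sum to at most $c_{\max}-c_{\min}$. ∎

This contains the finite termination asserted in Corollary 1 of Sherali *et al.* (1997). Their Theorem 1(a), for the version without rotation or deformation, gives a bound of order $1/\varepsilon$.

Varying the coefficients in the reflection yields a rate.

COROLLARY 2. In case (iii) of Theorem 1, let $z^*$ be the optimal value of LP. Then $z^k<z^*$ for all $k$, and

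$$\limsup_{k\to\infty}\frac{z^*-z^{k+1}}{z^*-z^k}\leqslant1-\mu.$$

*Proof.* Since $\Lambda$ is compact, Theorem 1 shows that $z^*$ exists, and its proof gives $z^k<z^{k+1}\leqslant z^*$. Choose a subsequence $K$ along which the ratio tends to its upper limit and $\lambda^k$ tends to some $\bar\lambda$. Then $\bar\lambda\in F$ and $C\bar\lambda=z^*$.

Fix $0<\theta<1$. As before, $(\lambda^k-\theta\bar\lambda)/(1-\theta)\in\Lambda$ for large $k\in K$. Using this point in (3.2) gives

$$0<\|x^k\|^2-\theta x_1^k(z^*-z^k).$$

By (3.1), $\Delta^k\geqslant\mu h_k>\mu\theta(z^*-z^k)$, so the ratio is less than $1-\mu\theta$ for these $k$. Now let $\theta\to1$. ∎

Linear convergence is known for inexact Newton steps on a fixed convex function (Aravkin *et al.*, 2016, Theorem 2.4). Finite termination is known for LP-Newton methods with exact projections onto a fixed polytope (Fujishige *et al.*, 2009; Li *et al.*, 2026). Corollary 2 allows inexact projections onto a polytope that is deformed at every iteration.

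In summary, the convergence theorem follows from evaluating the separating inequalities at two kinds of points. Feasible points give the lower bounds and justify the infeasibility tests. The reflection of a limit point gives its optimality.
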